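# A Short Proof That Fractional Stick-Breaking Opens New Clusters More Often Than the Dirichlet Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fractional stick-breaking process (FSBP) of Bi and Ji multiplies every break of a Dirichlet process by a constant $p\in(0,1)$. Their main clustering theorem states that each observation after the first is strictly more likely to open a new cluster under FSBP than under the Dirichlet process with the same concentration parameter. We prove this theorem from the definition, for all parameter values and sample sizes, using one integral identity for the beta distribution and a telescoping sum. No prediction rule or special function is needed. We also give brief proofs of their other three theorems, including a correction to the partition probability function.

*Keywords:* Atom skipping; Bernoulli sieve; Dirichlet process; Number of clusters; Stick-breaking process.

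## 1 Introduction

A sample from a discrete random distribution contains ties, and Bayesian nonparametric (BNP) models read these ties as clusters. A basic feature of such a prior is the chance that an observation opens a new cluster. For the Dirichlet process (DP) with concentration parameter $\gamma$ (Ferguson, 1973), this chance is $\gamma/(\gamma+i-1)$ at the $i$th observation. Few other stick-breaking priors have such simple formulas; see Gil-Leyva et al. (2026) for a recent discussion.

Bi and Ji (2023) build priors for grouped data by letting each group skip atoms at random. The conditional mean of their atom-skipping process (ASP) is the fractional stick-breaking process (FSBP). Their analysis of FSBP culminates in their Theorem 4:
$$
\Pr(\text{observation } i \text{ opens a new cluster})>\frac{\gamma}{\gamma+i-1},\qquad i\ge 2 .
$$
Their argument uses the prediction rule of Dunson and Park (2008) to write the left side as an alternating sum involving reciprocals of hypergeometric functions, and then estimates that sum. We know of no other proof in the literature.

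We work instead with a sum of positive terms, one for each atom. Each term is the expectation of a function of the stick length remaining before that atom. A beta identity bounds the terms after the first from below by integrals over adjacent intervals, which join into one integral. The same identity evaluates this integral, and the theorem reduces to
$$
(1-v+pv)(1-pv)=1-v+p(1-p)v^2>1-v,\qquad 0<v<1. \tag{1}
$$

Section 2 recalls the models and the earlier ideas we draw on. Section 3 states the results, and Section 4 comments on their scope. Proofs are collected in the Appendix. The entire proof of the main theorem is in A.1 and A.2.

## 2 Review of Models and Earlier Arguments

### 2.1 Models

Throughout, $\gamma>0$ and $V,V_1,V_2,\ldots$ are independent $\mathrm{Beta}(1,\gamma)$ variables. Thus $V$ has density $\gamma(1-v)^{\gamma-1}$ on $(0,1)$, and $\Pr(V>v)=(1-v)^\gamma$. The atoms $\phi_1,\phi_2,\ldots$ are i.i.d. from a probability measure $H$ and independent of these variables.

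**Review of FSBP and DP:** For $p\in(0,1]$, define the remaining lengths and the weights by
$$
R_0=1,\qquad R_k=R_{k-1}(1-pV_k),\qquad \pi_k=R_{k-1}-R_k=pV_kR_{k-1}. \tag{2}
$$
The sequence $R_k$ decreases and $E[R_k]=\{1-p/(\gamma+1)\}^k\to0$. Hence $R_k\downarrow0$ almost surely, and the weights sum to one. The law of $G^*=\sum_k\pi_k\delta_{\phi_k}$ is $\mathrm{FSBP}(p,\gamma,H)$. At $p=1$ it is $\mathrm{DP}(\gamma,H)$ (Sethuraman, 1994).

A sample from $G^*$ is $\theta_i=\phi_{z_i}$, where, given the weights and atoms, the labels $z_i$ are independent and equal $k$ with probability $\pi_k$. Observations with the same label form a cluster, and
$$
w_i=\mathbf 1\{z_i\notin\{z_1,\ldots,z_{i-1}\}\}
$$
indicates a new cluster. For nonatomic $H$, labels are tied exactly when values are tied, almost surely, so this is the $w_i$ of Bi and Ji. They assume implicitly that $H$ is nonatomic, since they count every draw from $H$ as a new value. (If $H$ is a point mass, no second value can appear.) With clusters defined by labels, our results hold for every $H$.

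**Review of ASP:** Let $\beta_k=V_k\prod_{l<k}(1-V_l)$, $G_0=\sum_k\beta_k\delta_{\phi_k}$, and $\alpha_0>0$. As in Bi and Ji (2023), conditioning on $G_0$ means conditioning on the indexed sequence $(\beta_k,\phi_k)_{k\ge1}$. Given $G_0$, draw independent fractions
$$
U_k\sim(1-p)\,\delta_0+p\,\mathrm{Beta}\Big(\alpha_0\beta_k,\ \alpha_0\Big(1-\sum_{l\le k}\beta_l\Big)\Big).
$$
The conditional law of $G=\sum_kU_k\prod_{l<k}(1-U_l)\,\delta_{\phi_k}$ is $\mathrm{ASP}(p,\alpha_0,G_0)$.

### 2.2 Earlier Arguments

**Review of the original argument:** Lemma 1 of Bi and Ji gives
$$
\Pr(w_i=1)=1-\sum_{k=2}^i(-1)^k\binom{i-1}{k-1}\frac{(k-1)!}{\prod_{l=1}^k(l+\gamma)}\,\frac{(\gamma+1)p^{k-1}}{{}_2F_1(1,1-k;\gamma+2;p)} .
$$
Their Lemma 2 finds the limit as $p\to1$, and their Supplement A.10 proves two monotonicity properties of hypergeometric functions. One step there replaces each factor $1/{}_2F_1$ by an upper bound. For $i\ge3$ the summands have both signs, so that step needs further justification. We use none of these results.

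**Review of the Bernoulli sieve:** Sampling from stick-breaking weights with i.i.d. breaks is known in probability as the Bernoulli sieve (Gnedin, 2004). Its study rests on the fact that $-\log R_k$ is a renewal process. The closest precedent for our calculation is Lemma 3.2 of Gnedin, Iksanov and Roesler (2008). They find the mean number of small clusters in the large-sample limit by integrating against the limiting intensity of the points $R_k$. We follow the same outline with a lower bound on the actual intensity, which gives an inequality at every sample size.

**Other related ideas:** The principle that a lower bound on a hazard rate gives a lower bound on the rate of renewals is classical; see D. R. Miller (1979) for comparisons of this kind. Our Lemma 1 is an instance of it, proved directly. The starting formula (A.2) is the usual expression for the expected unseen mass, going back to Good (1953).

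## 3 Properties of FSBP

### 3.1 Probability of a New Cluster

We begin by showing that the points $R_1,R_2,\ldots$ have intensity at least $\gamma/(px)$ on $(0,1)$.

**Lemma 1.** *Let $p\in(0,1]$ and $\gamma>0$. For every measurable $h:[0,1]\to[0,\infty)$,*
$$
\sum_{k\ge1}E[R_k\,h(R_k)]\ \ge\ \frac{\gamma}{p}\int_0^1h(x)\,dx .
$$

See Appendix A.1 for the proof. One choice of $h$ yields the main theorem, together with an intermediate bound.

**Theorem 1** (Bi and Ji, Theorem 4). *Let $p\in(0,1)$ and $\gamma>0$. For a sample from $\mathrm{FSBP}(p,\gamma,H)$ and every $i\ge2$,*
$$
\Pr(w_i=1)\ \ge\ E\big[(1-V+pV)(1-pV)^{i-1}\big]\ >\ \frac{\gamma}{\gamma+i-1}.
$$

Appendix A.2 contains the proof. The case $i=1$ is excluded because $w_1=1$ under every prior.

**Remark 1.** At $p=1$, every inequality in A.1 and A.2 becomes an equality. The same calculation therefore derives the DP probability $\gamma/(\gamma+i-1)$.

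The number of clusters among $n$ observations is $w_1+\cdots+w_n$. Summing over $i$ gives the comparison in Corollary 2 of Bi and Ji.

**Corollary 1.** *For $p\in(0,1)$ and $n\ge2$, the expected number of clusters among $n$ observations from $\mathrm{FSBP}(p,\gamma,H)$ strictly exceeds its value $\sum_{i=1}^n\gamma/(\gamma+i-1)$ under $\mathrm{DP}(\gamma,H)$.*

### 3.2 Moments and Partition Probabilities

For completeness, we treat the other three theorems of Bi and Ji. They play no part in Theorem 1, and their proofs use standard methods.

**Theorem 2** (Bi and Ji, Theorems 1 and 2). *Let $p\in(0,1]$ and $G\mid G_0\sim\mathrm{ASP}(p,\alpha_0,G_0)$. Construct $G^*\sim\mathrm{FSBP}(p,\gamma,H)$ from the same $V_k$ and $\phi_k$ as $G_0$. For every measurable set $A$,*
$$
E[G(A)\mid G_0]=G^*(A),\qquad E[G^*(A)]=H(A),\qquad \mathrm{Var}(G^*(A))=\frac{p\,H(A)\{1-H(A)\}}{\gamma+2-p}.
$$

These identities are verified in Appendix A.3.

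To state the exchangeable partition probability function (EPPF), define, for integers $a,b\ge0$,
$$
M(a,b)=E[(pV)^a(1-pV)^b]=\frac{p^a\,a!\,\Gamma(\gamma+1)}{\Gamma(\gamma+a+1)}\;{}_2F_1(-b,a+1;\gamma+a+1;p).
$$
The second equality is Euler's integral, included only for comparison with Bi and Ji. For a partition $C=\{c_1,\ldots,c_K\}$ of $\{1,\ldots,n\}$ and a permutation $\lambda\in S_K$, put $N_k(\lambda)=\sum_{l=k}^K|c_{\lambda_l}|$, with $N_{K+1}(\lambda)=0$.

**Theorem 3** (Bi and Ji, Theorem 3, corrected). *For $p\in(0,1]$, a sample of size $n$ from $\mathrm{FSBP}(p,\gamma,H)$ has partition $C$ with probability*
$$
\sum_{\lambda\in S_K}\ \prod_{k=1}^K\frac{M\big(|c_{\lambda_k}|,N_{k+1}(\lambda)\big)}{1-M\big(0,N_k(\lambda)\big)} . \tag{3}
$$
*As $p\to1$, this tends to the DP value $\dfrac{\gamma^K\Gamma(\gamma)}{\Gamma(\gamma+n)}\prod_{k=1}^K\Gamma(|c_k|)$.*

Formula (3) is a special case of equations (4), (6) and (11) of Gnedin and Pitman (2005). Appendix A.4 derives it by the method that J. W. Miller (2019) uses for DP, which Bi and Ji also follow.

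**Remark 2.** The formula printed by Bi and Ji has the same numerators as (3), but its $k$th denominator is $1-{}_2F_1(-N_{k+1}(\lambda),|c_{\lambda_k}|+1;\gamma+|c_{\lambda_k}|+1;p)$. This vanishes at $k=K$, so a correction is necessary.

## 4 Discussion

The comparison between FSBP and DP does not require an exact evaluation of the probability of a new cluster. It is enough to know that a fractional break leaves at least as much of the stick as a full break. The beta identity turns this fact into Lemma 1, and (1) supplies the strict inequality.

The intermediate bound in Theorem 1 is not meant as an approximation. For $\gamma=1$, $p=1/2$ and $i=2$, it equals $7/12$, while the DP value is $1/2$ and the exact FSBP value is $4/5$ by (A.4). Also, like the original theorem, it concerns samples from the conditional mean $G^*$ and makes no claim about samples from ASP itself.

## Appendix A

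All interchanges of sums, integrals and expectations in A.1 and A.2 involve nonnegative quantities and are justified by Tonelli's theorem.

### A.1 Proof of Lemma 1

The density of $V$ at $v$, multiplied by $1-v$, equals $\gamma\Pr(V>v)$. Hence, for measurable $g\ge0$,
$$
E[(1-V)g(V)]=\gamma\int_0^1\Pr(V>v)\,g(v)\,dv=\gamma\,E\int_0^Vg(v)\,dv. \tag{A.1}
$$
Given $R_{k-1}=r$, we have $R_k=r(1-pV_k)\ge r(1-V_k)$. By (A.1) and the substitution $x=r(1-pv)$,
$$
E[R_kh(R_k)\mid R_{k-1}=r]\ \ge\ r\,E\big[(1-V)\,h(r(1-pV))\big]=\frac{\gamma}{p}\,E\int_{r(1-pV)}^{r}h(x)\,dx .
$$
Take expectations and sum over $k$. Since $R_0=1$ and $R_k\downarrow0$ almost surely,
$$
\sum_{k\ge1}E[R_kh(R_k)]\ \ge\ \frac{\gamma}{p}\,E\sum_{k\ge1}\int_{R_k}^{R_{k-1}}h(x)\,dx=\frac{\gamma}{p}\int_0^1h(x)\,dx. \qquad\blacksquare
$$

### A.2 Proof of Theorem 1

Observation $i$ opens a new cluster when it takes a label $k$ that the previous $i-1$ observations all miss. Thus
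$$
\Pr(w_i=1)=\sum_{k\ge1}E\big[\pi_k(1-\pi_k)^{i-1}\big]. \tag{A.2}
$$
Set $h(x)=E[pV(1-pVx)^{i-1}]$. By (2) and the independence of $V_k$ and $R_{k-1}$, the $k$th term of (A.2) is $E[R_{k-1}h(R_{k-1})]$. The first term is $h(1)$, and Lemma 1 bounds the sum of the others:
$$
\begin{aligned}
\Pr(w_i=1)&\ge h(1)+\frac{\gamma}{p}\int_0^1h(x)\,dx\\
&=E[pV(1-pV)^{i-1}]+\gamma\,E\int_0^V(1-pv)^{i-1}\,dv &&\text{(substitute } v=Vx)\\
&=E\big[(pV+1-V)(1-pV)^{i-1}\big] &&\text{(by (A.1))}.
\end{aligned}
$$
Since $i\ge2$, inequality (1) gives, almost surely,
$$
(pV+1-V)(1-pV)^{i-1}>(1-V)(1-pV)^{i-2}\ge(1-V)^{i-1}. \tag{A.3}
$$
Taking expectations completes the proof, because
$$
E[(1-V)^{i-1}]=\gamma\int_0^1(1-v)^{\gamma+i-2}\,dv=\frac{\gamma}{\gamma+i-1}. \qquad\blacksquare
$$

### A.3 Proof of Theorem 2

Since $1-\sum_{l<k}\beta_l=\prod_{l<k}(1-V_l)$, the formula for the mean of a beta variable gives
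$$
E[U_k\mid G_0]=\frac{p\,\beta_k}{1-\sum_{l<k}\beta_l}=pV_k .
$$
By conditional independence, the $k$th weight of $G$ has conditional mean $pV_k\prod_{l<k}(1-pV_l)=\pi_k$. Summing over the $k$ with $\phi_k\in A$ proves the first identity.

Given the weights, $G^*(A)=\sum_k\pi_k\mathbf 1\{\phi_k\in A\}$ has mean $H(A)$ and variance $H(A)\{1-H(A)\}\sum_k\pi_k^2$. The other two identities follow, because $E[V]=1/(\gamma+1)$ and $E[V^2]=2/\{(\gamma+1)(\gamma+2)\}$ give
$$
E\sum_{k\ge1}\pi_k^2=\sum_{k\ge1}p^2E[V^2]\,\big\{E[(1-pV)^2]\big\}^{k-1}=\frac{p^2E[V^2]}{2pE[V]-p^2E[V^2]}=\frac{p}{\gamma+2-p}. \tag{A.4}
$$
$\blacksquare$

### A.4 Proof of Theorem 3

An assignment of distinct labels to the blocks of $C$ corresponds to exactly one $\lambda\in S_K$ and one sequence $0=r_0<r_1<\cdots<r_K$, with block $c_{\lambda_k}$ receiving label $r_k$. Write $a_k=|c_{\lambda_k}|$, $N_k=N_k(\lambda)$ and $d_k=r_k-r_{k-1}-1$.

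In the product $\prod_k\pi_{r_k}^{a_k}$, each index $j$ with $r_{k-1}<j<r_k$ contributes $(1-pV_j)^{N_k}$, and the index $j=r_k$ contributes $(pV_j)^{a_k}(1-pV_j)^{N_{k+1}}$. By independence, the assignment has probability
$$
E\prod_{k=1}^K\pi_{r_k}^{a_k}=\prod_{k=1}^KM(0,N_k)^{d_k}\,M(a_k,N_{k+1}).
$$
Since $M(0,N_k)<1$, summing over $d_1,\ldots,d_K\ge0$ and then over $\lambda$ gives (3).

Each $M(a,b)$ is a polynomial in $p$, equal to $\gamma\,a!\,\Gamma(\gamma+b)/\Gamma(\gamma+a+b+1)$ at $p=1$. In particular, $1-M(0,N_k)\to N_k/(\gamma+N_k)>0$. Therefore (3) tends to
$$
\sum_{\lambda\in S_K}\prod_{k=1}^K\frac{\gamma\,a_k!\,\Gamma(\gamma+N_{k+1})}{N_k\,\Gamma(\gamma+N_k)}
=\frac{\gamma^K\Gamma(\gamma)}{\Gamma(\gamma+n)}\Big(\prod_{k=1}^K\Gamma(|c_k|)\Big)\sum_{\lambda\in S_K}\prod_{k=1}^K\frac{a_k}{N_k}.
$$
If the blocks are drawn without replacement with probabilities proportional to their sizes, the order $\lambda$ has probability $\prod_ka_k/N_k$. The last sum is therefore one. $\blacksquare$
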